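# THE GLOWINSKI–LE TALLEC SPLITTING METHOD WITH VARIABLE TIME STEPS: ACCELERATION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $\theta$-scheme of Glowinski and Le Tallec can minimize the sum of a closed convex function and a smooth convex function when its parameters are chosen in advance but vary from step to step. For constant parameters, Ma and Liao proved an $O(1/n)$ ergodic rate. First, for every $\theta\in[\sqrt2-1,1/2)$, we give time steps for which the objective error at the last iterate is $O(n^{-\log_2(1/\theta)})$. Second, we prove that no predetermined positive parameters guarantee a dimension-free last-iterate rate $O(n^{-p})$ with $p>\log_2(1+\sqrt2)$, even for linearly constrained problems. Hence $\theta=\sqrt2-1$ attains the optimal exponent. Third, we show that for every fixed $\theta>\sqrt2-1$ the best exponent is strictly smaller, and that it tends to $1$ as $\theta\to1/2$.

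*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C60, 49M27.

*Key words and phrases.* Splitting method, the $\theta$-scheme, convergence rate, variable time steps, lower bound.

## 1. Introduction

We consider the problem

$$\min_{z\in\mathcal H}\ F(z)=f(z)+g(z),\tag{1}$$

where $\mathcal H$ is a real Hilbert space, $f$ is closed, proper and convex, and $g$ is convex with a $1/\sigma$-Lipschitz gradient. We assume that (1) has a solution $z^*$. Given $\beta_1,\beta_2>0$, one step of the $\theta$-scheme [4] maps $z$ to $z^+$ by

$$\begin{cases}x=\operatorname{prox}_{\beta_1f}(z-\beta_1\nabla g(z)),\qquad a=(z-x)/\beta_1-\nabla g(z),\\ v=\operatorname{prox}_{\beta_2g}(x-\beta_2a),\\ z^+=\operatorname{prox}_{\beta_1f}(v-\beta_1\nabla g(v)).\end{cases}\tag{2}$$

The *length* of the step is $\Delta t=2\beta_1+\beta_2$, and $\theta=\beta_1/\Delta t$. A *schedule* is a list of $n$ positive pairs $(\beta_{1,k},\beta_{2,k})$, fixed before the problem is known. It generates $z^1,\dots,z^n$ from $z^0$.

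Convergence of the $\theta$-scheme, and linear convergence under strong monotonicity, were studied in [6, 10]. For (1), Ma and Liao [9, Theorem 5.2] obtained an $O(1/n)$ ergodic rate when $\beta_2\le\beta_1<\sigma$ are constant. They also proved convergence with variable parameters [9, Theorem 4.1]. This raises the question of how much variable parameters can improve the rate.

The corresponding question for gradient descent has been settled. Altschuler and Parrilo [2] attained the exponent

$$p_*=\log_2(1+\sqrt2)\approx1.2716$$

by their silver step sizes, and composition rules for such schedules were developed in [5, 13]. The same exponent is attained by the proximal gradient method [3] and the relaxed proximal point algorithm [11]; see [1] for Douglas–Rachford splitting. After a first lower bound by Ma and Chen [8], Ye and Liu [12] proved that $p_*$ is optimal for gradient descent, and Jeong and Hong [7] made this sharp up to a constant factor.

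These results do not cover (2). The upper bounds do not apply because a long step of (2) is explicit in the nonsmooth term as well as in the smooth one. The lower bounds do not apply because (2) uses the proximal maps of both terms. Indeed, when $f=0$, one step with a large $\beta_2$ solves (1) to any prescribed accuracy.

We prove the following results on the worst-case error $F(z^n)-F(z^*)$.

1. For each fixed $\theta\in[\sqrt2-1,1/2)$, varying $\Delta t$ alone gives the exponent $\log_2(1/\theta)$ (Theorem 3.4). At $\theta=\sqrt2-1$ this equals $p_*$.
2. No schedule gives an exponent above $p_*$, even if $\theta$ also varies (Theorem 5.6).
3. For fixed $\theta\in(\sqrt2-1,1/2)$, no schedule gives an exponent above
$$\bar p(\theta)=\log_2\Big(1+\sqrt{1+\sqrt{1-2\theta}/\theta}\,\Big)<p_*$$
(Theorem 6.1).

The lower bounds concern the last iterate of (2), in a dimension that grows with $n$.

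Our upper bound follows the composition idea of [2, 5, 13]. Our lower bounds borrow checkpoints from [8], chains of two-variable terms from Jung, Cho and Yun (see the account in [12, Section 2.2]), and the bending of trajectories and the splitting induction from [12]. The new ingredients are a composition inequality for (2) and constructions in which a linear constraint hides the end of a long step from the proximal map of $g$.

Section 2 collects some identities, and Section 3 contains the accelerated schedule. Section 4 reduces lower bounds to a property of checkpoints. We verify this property for all schedules in Section 5, and in a stronger form for large $\theta$ in Section 6.

## 2. Preliminaries

### 2.1. One step of the scheme

In (2) we have $a\in\partial f(x)$ and $a^+:=(v-z^+)/\beta_1-\nabla g(v)\in\partial f(z^+)$. Set

$$u_1=a+\nabla g(z),\quad u_2=a+\nabla g(v),\quad u_3=a^++\nabla g(v),\quad u^+=a^++\nabla g(z^+).$$

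Then

$$x=z-\beta_1u_1,\qquad v=x-\beta_2u_2,\qquad z^+=v-\beta_1u_3.$$

We call $u^+\in\partial F(z^+)$ the *residual* at $z^+$. We also write

$$\delta_1=u_1-u_2=\nabla g(z)-\nabla g(v),\qquad \delta_2=u_2-u_3=a-a^+.$$

Let $D_f(y,x)=f(y)-f(x)-\langle a_x,y-x\rangle$, where $a_x$ is the subgradient that the scheme supplies at $x$. Define $D_g$ in the same way. We use the standard relations

$$0\le D_f(y,x)\le\langle a_y-a_x,y-x\rangle,\tag{3}$$

$$D_f(y,x')=D_f(y,x)+D_f(x,x')+\langle a_x-a_{x'},y-x\rangle,\tag{4}$$

which also hold for $g$, and

$$D_g(y,x)\le\langle\nabla g(y)-\nabla g(x),y-x\rangle-\tfrac\sigma2\|\nabla g(y)-\nabla g(x)\|^2.\tag{5}$$

### 2.2. Linearly constrained problems

All our hard problems have the form

$$\min\{g(y,s):s=0\}\tag{6}$$

in a finite-dimensional space, so that $f$ is the indicator function of a subspace. Start (2) at $z=(y,0)$, and write $\nabla g(z)=(u,\tilde u)$ and $\nabla g(v)=(u',\tilde u')$. Then $a=(0,-\tilde u)$, and

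$$v=\big(y-\beta_1u-\beta_2u',\ \beta_2(\tilde u-\tilde u')\big),\qquad z^+=\big(y-\beta_1u-(\beta_1+\beta_2)u',\ 0\big).\tag{7}$$

The equation for $v$ has exactly one solution. A proposed trajectory can therefore be verified by substitution.

## 3. An accelerated $\theta$-scheme

In this section $\theta\in[\sqrt2-1,1/2)$ is fixed, and

$$r=\beta_2/\beta_1\in(0,\sqrt2-1],\qquad \rho=2+r=1/\theta,\qquad \kappa=1-2r-r^2=1+2\rho-\rho^2\ge0.$$

**Definition 3.1.** A list of steps of total length $S$ is a *block* if, for every problem (1), every starting point $z$ and every $y$, its last iterate $z'$ and residual $u'$ satisfy

$$\|z'-y\|^2+2S\big(F(z')-F(y)\big)+S^2\|u'\|^2\le\|z-y\|^2.\tag{8}$$

This is a proximal form of the $s$-composability inequality in [5].

**Lemma 3.2.** *A single step with $\beta_1=\sigma$ is a block.*

*Proof.* By scaling, assume $\sigma=1$. Put

$$d=z-z^+=\nabla g(z)+(1+r)\nabla g(v)+(1+r)a+a^+.$$

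The four corresponding subgradient inequalities at $y$ give

$$\|z-y\|^2-\|z^+-y\|^2-2\rho\big(F(z^+)-F(y)\big)\ge\|d\|^2-2D_g(z^+,z)-2(1+r)\big[D_g(z^+,v)+D_f(z^+,x)\big].$$

By (4) and (5),

$$D_g(z^+,z)\le D_g(z^+,v)+\langle\delta_1,d\rangle-\tfrac12\|\delta_1\|^2.$$

By (3), $0\le D_f(z^+,x)\le m:=\langle\delta_2,(1+r)u_3+r\delta_2\rangle$. The right-hand side above is thus at least

$$\|d-\delta_1\|^2-2(1+r)m-2\rho D_g(z^+,v).$$

Since $d-\delta_1=\rho u_3+(1+r)\delta_2$, we have

$$\|d-\delta_1\|^2=\rho^2\|u_3\|^2+2\rho m+\kappa\|\delta_2\|^2.$$

Moreover, (5) gives $0\le2D_g(z^+,v)\le\|u_3\|^2-\|u^+\|^2$. Hence that right-hand side is at least

$$\rho^2\|u_3\|^2-\rho\big(\|u_3\|^2-\|u^+\|^2\big)\ge\rho^2\|u^+\|^2.\qquad\square$$

The next lemma is the main step of the upper bound.

**Lemma 3.3.** *A block of length $S$, followed by one step of length $rS$ and another block of length $S$, is a block of length $\rho S$.*

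*Proof.* By scaling, assume $S=1$, so that the middle step has $\beta_1=\beta:=r/\rho$. Let the first block end at $z$ with residual $u_0$. Let the middle step map $z$ to $z^+$, and let the second block end at $z'$ with residual $u'$. Put

$$\hat u=u_1+ru_2,\qquad d=z-z^+=\beta(\hat u+u_3),\qquad w=z^+-z',\qquad \Delta=F(z)-F(z').$$

First, define

$$e_1=D_f(z,x),\qquad e_2=e_1+D_g(z,v),\qquad e_3=D_f(z,z^+)+D_g(z,v).$$

Convexity gives, for all $y$,

$$F(y)\ge F(z)-e_i+\langle u_i,y-z\rangle,\qquad i=1,2,3.\tag{9}$$

Combining these with the weights $\beta,r\beta,\beta$ yields

$$\|z^+-y\|^2+2r\big(F(z)-F(y)\big)\le\|z-y\|^2+Q,\qquad Q=\|d\|^2+2\beta(e_1+re_2+e_3).$$

Add this to (8) for the two blocks. It then suffices to prove that

$$J:=2(\rho-1)\Delta+\|u_0\|^2-Q-(\rho^2-1)\|u'\|^2\ge0.$$

Second, (8) for the second block, with $y=z'$ and with $y=z$, gives

$$\|u'\|\le\|w\|,\qquad 2\Delta\ge2\langle d,w\rangle+\|w\|^2+\|u'\|^2.$$

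Set $\lambda_3=(\rho-\kappa)\beta$, $\lambda_1=\lambda_3+\kappa$ and $\lambda_2=r\lambda_1$. These numbers are nonnegative and sum to one, and

$$\bar u:=\sum_i\lambda_iu_i=\rho d+\kappa(\hat u-d).$$

From (9) with $y=z'$ we get $\Delta\le\sum_i\lambda_ie_i+\langle\bar u,d+w\rangle$.

In $J$, use the lower bound on $\Delta$ for the term $2\rho\Delta$ and the upper bound for the term $-2\Delta$. The coefficient of $\|u'\|^2$ becomes $1+\rho-\rho^2<0$, so we may replace $\|u'\|$ by $\|w\|$. The terms containing $w$ are then

$$\kappa\|w\|^2-2\kappa\langle w,\hat u-d\rangle\ge-\kappa\|\hat u-d\|^2.$$

Collecting the remaining terms, we obtain

$$J\ge\|u_0\|^2-\kappa\|\hat u\|^2-\rho^2\|d\|^2-2\big[(1-r)e_1+r(1-r)e_2+r(1+r)e_3\big].\tag{10}$$

Third, let $m=\langle\delta_1,\hat u\rangle$. By (3) and (4),

$$0\le D_g(z,v)\le\beta m,\qquad 0\le D_f(z,z^+)\le e_1+\langle\delta_2,d\rangle.\tag{11}$$

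So the bracket in (10) is at most $(1+r)e_1+2r\beta m+r(1+r)\langle\delta_2,d\rangle$. Direct expansion gives

$$\kappa\|\hat u\|^2+r^2\|\hat u+u_2\|^2=\|u_1\|^2-2rm.$$

Since $r(\hat u+u_2)=\rho d+r\delta_2$, it follows that

$$\kappa\|\hat u\|^2+\rho^2\|d\|^2\le\|u_1\|^2-2rm-2r\rho\langle\delta_2,d\rangle.$$

Substituting into (10), and using (11) and $2\beta\le1$, we find

$$\begin{aligned}J&\ge\|u_0\|^2-\|u_1\|^2+2r(1-2\beta)m+2r\langle\delta_2,d\rangle-2(1+r)e_1\\&\ge\|u_0\|^2-\|u_1\|^2-2(1+2r)e_1.\end{aligned}$$

Finally, (3) gives

$$0\le2e_1\le2\beta\langle u_0-u_1,u_1\rangle\le\beta\big(\|u_0\|^2-\|u_1\|^2\big).$$

As $(1+2r)\beta\le1$, we conclude that $J\ge0$. $\square$

**Theorem 3.4.** *Suppose $\sqrt2-1\le\theta<1/2$, and let $p=\log_2(1/\theta)$. For $k\ge1$, let $2^{\nu(k)}$ be the largest power of $2$ dividing $k$, and set*

$$\Delta t_k=\begin{cases}\sigma/\theta,&k\text{ odd},\\(1-2\theta)\,\theta^{-\nu(k)-1}\sigma,&k\text{ even}.\end{cases}$$

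*Then, for $n=2^j-1$ with $j\ge1$, the iterate $z^n$ and its residual $u^n$ satisfy*

$$F(z^n)-F(z^*)\le\frac{\|z^0-z^*\|^2}{4\sigma(n+1)^p},\qquad\|u^n\|\le\frac{\|z^0-z^*\|}{\sigma(n+1)^p}.\tag{12}$$

*For any other $n$, take the largest $j$ with $2^j-1\le n$ and append steps of length $\sigma/\theta$. The first bound then holds with an extra factor $1/\theta$.*

*Proof.* By Lemmas 3.2 and 3.3 and induction, the first $2^j-1$ steps form a block of length $S=\sigma\theta^{-j}=\sigma(n+1)^p$. Take $y=z^*$ in (8). The second bound is immediate. The first follows from

$$\|z^n-z^*\|^2+S^2\|u^n\|^2\ge2S\langle u^n,z^n-z^*\rangle\ge2S\big(F(z^n)-F(z^*)\big).$$

For the last claim, (8) with $y=z$ shows that the appended steps do not increase $F$, and $2^j>(n+1)/2$. $\square$

**Remark 1.** The schedule keeps the condition $\beta_2\le\beta_1$ of [9], but $\beta_{1,k}$ is unbounded. Intermediate objective values need not decrease.

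**Remark 2.** Consider $\min\{f_0(x)+g_0(y):Cx+Dy=b\}$, where $g_0$ is strongly convex with modulus $\sigma_0$. Assume that a saddle point exists and that the subproblems are solvable. The iteration [9, (38)] is (2) applied to the dual problem, with $\sigma=\sigma_0/\|D\|^2$ and $u^n=Cx^n+Dy^n-b$. Since $(x^n,y^n)$ minimizes the Lagrange function at $\lambda^n$, the primal objective error lies between $\langle\lambda^*,u^n\rangle$ and $\langle\lambda^n,u^n\rangle$. Also $\|\lambda^n-\lambda^*\|\le\|\lambda^0-\lambda^*\|$ by (8). Thus, at $n=2^j-1$, both this error and the infeasibility are $O(n^{-p})$ without averaging.

## 4. From checkpoints to lower bounds

For $\gamma\ge1$, let $p_\gamma=\log_2(1+\sqrt{1+1/\gamma})$, so that $p_1=p_*$.

Consider a list $d_0,h_1,d_1,\dots,h_m,d_m$ of positive numbers. Deleting the entries $h_i$ with $i\in T\subset\{1,\dots,m\}$ cuts the list into $|T|+1$ pieces. Let $s_0,\dots,s_{|T|}$ be the sums of these pieces, and put

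$$V(T)=\prod_js_j\Big/\prod_{i\in T}(\gamma h_i).$$

The next lemma is a version of the recursion used in [12].

**Lemma 4.1.** *Let $p=p_\gamma$ and $q=1/p$. Then $\min_TV(T)\le\big(\sum_id_i^q\big)^p$. If $T$ is a minimizer and $i\in T$, then $h_i\ge(\sqrt{1+1/\gamma}-1)\min_ld_l$.*

*Proof.* Let $h=h_i$ separate pieces with sums $s$ and $s'$. Comparing $T$ with $T\setminus\{i\}$ gives $ss'\le\gamma h(s+s'+h)$, which implies the second claim.

For the first claim, the case $m=0$ is trivial. To treat $m=1$, we show that

$$\xi^p+(1-\xi)^p+\xi^p(1-\xi)^p/\gamma\le1,\qquad0\le\xi\le1.\tag{13}$$

This says that $G(\xi)=\log(1+\xi^p/\gamma)+\log(1+(1-\xi)^p/\gamma)$ is at most $\log(1+1/\gamma)$. Equality holds at $0$ and at $1/2$. The derivative $G'$ has the sign of $H(1-\xi)-H(\xi)$, where $H(\xi)=\xi+\gamma\xi^{1-p}$. This difference is concave on $(0,1/2]$, because $H''$ decreases, and it vanishes at $1/2$. So $G'$ can change sign on $(0,1/2)$ only from negative to positive. By symmetry, (13) follows.

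Put $U=(d_0^q+d_1^q)^p$. By (13), $d_0+d_1+d_0d_1/(\gamma U)\le U$. If $h_1\le d_0d_1/(\gamma U)$, then $V(\emptyset)\le U$. Otherwise $V(\{1\})<U$.

Now let $m\ge2$ and argue by induction. Suppose first that some minimizer $T$ is neither empty nor full. Within each of its pieces the empty set is a minimizer, so $s_j^q$ is at most the sum of the $d_i^q$ in that piece. Replacing each piece by the single entry $s_j$ gives a shorter list with the same minimum. Applying the induction hypothesis to this list proves the claim.

We reduce the other cases to this one by changing the $h_i$ without decreasing the minimum. If $\emptyset$ is the only minimizer, increase $h_1$ until a second minimizer appears. If the full set is a minimizer, multiply the larger of $h_1,h_2$ by $\tau\ge1$ and divide the other by $\tau$. The value of the full set is unchanged, $V(\emptyset)$ does not decrease, and the value of one singleton tends to $0$ as $\tau\to\infty$. So, for some $\tau$, a set that is neither empty nor full is a minimizer, and the minimum is unchanged. $\square$

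Given a schedule, select some of its steps as *checkpoints*, with lengths $b_1,\dots,b_N$ in their original order. Let $t_1,\dots,t_{N+1}$ be the total lengths of the unselected steps before, between and after them.

**Definition 4.2.** A class of schedules, closed under positive scaling, has *gain* $\gamma\ge1$ if for every $\varepsilon\in(0,1)$ there are constants $C$ and $L$ with the following property. For every schedule in the class and all checkpoints with $b_j\ge C$, there is a problem (6), with $L$-Lipschitz $\nabla g$ and $\|z^0-z^*\|=1$, such that

$$F(z^n)-F(z^*)\ge\frac1{4t_{N+1}+5}\prod_{j=1}^N\left(\frac{\gamma b_j}{(1+\varepsilon)t_j+\varepsilon b_j}\right)^2.\tag{14}$$

**Lemma 4.3.** *Suppose that a class has gain $\gamma$, and let $p'>p_\gamma$. Then there is $c>0$ such that, for every $\sigma>0$ and every $n$-step schedule in the class, some problem (6) with $1/\sigma$-Lipschitz $\nabla g$ and $\|z^0-z^*\|=1$ satisfies $F(z^n)-F(z^*)\ge c/(\sigma n^{p'})$.*

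*Proof.* Let $p=p_\gamma$ and $q=1/p$. Choose $\varepsilon$ with $\varepsilon^qp'/(p'-p)\le1/2$, and take $C,L$ from Definition 4.2. Multiplying $g$ by a constant has the same effect on the iterates as multiplying the schedule by that constant. We may therefore assume $\sigma=1/L$. Put

$$d=\frac{\max\{1,C\}}{\sqrt{1+1/\gamma}-1},\qquad W=2d^q.$$

First, sort the step lengths as $h_{(1)}\ge\dots\ge h_{(n)}$. Let $I$ be the largest index with $h_{(I)}\ge(Wn/I)^{p'}$, or $0$ if there is none. Select the $I$ longest steps. The other steps have total length at most $(Wn)^{p'}\sum_{j\ge1}j^{-p'}$. By (14), it suffices to add checkpoints so that the product in (14) is at least $1$. If $I=0$, we add none.

Second, suppose $I\ge1$ and set $\lambda=(Wn/I)^{p'}$. Then

$$\lambda\ge d,\qquad I\lambda^q\ge Wn,\qquad\sum_{j>I}h_{(j)}^q\le\lambda^q\sum_{j>I}(I/j)^{p'/p}\le\frac{p}{p'-p}\,I\lambda^q.$$

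The selected steps end $I$ consecutive segments. Consider a segment with unselected lengths $h_1,\dots,h_m$, and apply Lemma 4.1 with

$$d_i=d+\varepsilon h_{i+1}\quad(i<m),\qquad d_m=d+\varepsilon\lambda.$$

Add a minimizer $T$ to the checkpoints. Its steps have length at least $C$.

A piece that precedes a new checkpoint $b_j$ has sum at least $(1+\varepsilon)t_j+\varepsilon b_j$. The last piece has sum at least $(1+\varepsilon)t_j+\varepsilon\lambda$, and its checkpoint has $b_j\ge\lambda$. Hence, over this segment,

$$\prod_j\frac{(1+\varepsilon)t_j+\varepsilon b_j}{\gamma b_j}\le\frac{V(T)}\lambda\le\Big(\frac{\Sigma}{\lambda^q}\Big)^p,\qquad\Sigma=\sum_id_i^q.$$

Finally, by the subadditivity of $x\mapsto x^q$, the sum of $\Sigma$ over all $I$ segments is at most

$$nd^q+\varepsilon^q\frac{p'}{p'-p}\,I\lambda^q\le I\lambda^q.$$

By the arithmetic–geometric mean inequality, the product of the $I$ numbers $\Sigma/\lambda^q$ is at most $1$. $\square$

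## 5. A lower bound for all schedules

We show that the class of all schedules has gain $1$. Fix $\varepsilon\in(0,1/6]$ and put

$$\Lambda=4/\varepsilon,\qquad R=6\Lambda/\varepsilon,\qquad K=10R/\varepsilon,\qquad M=4RK.$$

A step is *balanced* if $\beta_1\le M\beta_2$, and *unbalanced* otherwise. In this section, "large" means larger than a constant that depends only on $\varepsilon$. Let

$$\chi(x)=\begin{cases}0,&x\le0,\\x^2/2,&0\le x\le1,\\x-1/2,&x\ge1.\end{cases}$$

### 5.1. Chains of links

Let $\Omega$ be a diagonal matrix whose diagonal entries, called *weights*, lie in $\{1,K^2\}$. In (6), take $g(y,s)=\phi(y+(\Omega-I)^{1/2}s)$. Then (7) becomes

$$\begin{cases}u=\nabla\phi(y),\qquad u'=\nabla\phi(\hat y),\\ \hat y=y-(\beta_1+\beta_2)u+\beta_2\Omega(u-u'),\\ y^+=y-\beta_1u-(\beta_1+\beta_2)u'.\end{cases}\tag{15}$$

We call $y$ and $\hat y$ the *test points* of the step.

A *run* is a list of consecutive steps. We denote by $b$ the length of its last step and by $t$ the total length of the others. We work in the plane with coordinates $(\xi,\eta)$ and $\Omega=\operatorname{diag}(\omega,\omega')$. The input weight $\omega$ is given. The output weight $\omega'$ is $K^2$ if the last step is balanced, and $1$ otherwise.

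**Definition 5.1.** A *link* for a run consists of a convex $C^1$ function $\Psi$ on $\mathbb R^2$ and numbers $A,B>0$ and $\tau\ge0$ such that:

- **(L1)** $\Psi(\xi,0)\le0$ for $\xi\le0$.
- **(L2)** The run (15) for $\phi=\chi\circ\Psi$, started at $(A,0)$, has all its test points in $\{\xi\ge0,\ \eta\le\tau\}$ and ends at $(\bar\xi,\tau+B)$ with $\bar\xi\ge0$.
- **(L3)** $\Psi(\bar\xi,\eta)\le0$ for $\eta\ge\tau$.

The *cost* of the link is $A/B$.

In all our links, $\nabla\Psi$ is bounded and Lipschitz with constants that depend only on $\varepsilon$. The same is then true of $\nabla(\chi\circ\Psi)$.

**Lemma 5.2.** *Split a schedule into consecutive runs and a final part of length $t$. Suppose that each run has such a link, whose input weight is the preceding output weight. Let $1/E$ be the product of the costs. Then some problem (6), with $\|z^0-z^*\|=1$ and with a Lipschitz constant of $\nabla g$ depending only on $\varepsilon$, satisfies $F(z^n)-F(z^*)=E^2/(4t+2)$.*

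*Proof.* Let there be $N$ links. Put

$$c_1=1/A_1,\quad c_{j+1}=c_jB_j/A_{j+1},\quad c=E/(2t+1),\quad \vartheta_1=0,\quad \vartheta_{j+1}=c_j\tau_j.$$

Give the coordinates of $y\in\mathbb R^{N+1}$ the successive weights of the links, and define

$$\phi(y)=\sum_{j=1}^Nc_j^2\,\chi\Big(\Psi_j\Big(\frac{y_j-\vartheta_j}{c_j},\frac{y_{j+1}}{c_j}\Big)\Big)+c^2\chi\Big(\frac{y_{N+1}-\vartheta_{N+1}}c\Big).$$

Each coordinate occurs in at most two terms, which gives the Lipschitz bound. Also $\phi\ge0=\phi(0)$ by (L1).

Start at $y=(1,0,\dots,0)$. During run $j$, let $y_j$ and $y_{j+1}$ follow the scaled trajectory in (L2). At its test points, the earlier terms vanish by (L3) and the later terms vanish by (L1). These terms are nonnegative, so their gradients vanish too. Hence this trajectory solves (15).

In the final part, the argument of the last term falls from $2t+1$ to $t+1$. The final value is $c^2(t+1/2)=E^2/(4t+2)$. $\square$

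### 5.2. Three links

We first show that a balanced step can be made to act almost like an explicit gradient step.

**Lemma 5.3.** *Let $u=(\alpha,-\alpha')$ with $0<\alpha\le\alpha'$ and $1/2\le\alpha'\le1$. Suppose that $\Psi(y)=1+\langle u,y-y_*\rangle$ whenever $y\le y_*+(0,1)$ componentwise, where $y_*=(\xi_*,\eta_*)$. Then a balanced step of length $b$ from $y_*$, with $\omega'=K^2$ and $\phi=\chi\circ\Psi$, satisfies*

$$\xi_*-\alpha b\le\hat\xi\le\xi_*,\qquad\hat\eta\le\eta_*+1,\qquad y^+=y_*-b'u,\qquad(1-\varepsilon)b\le b'\le b.$$

*Proof.* We verify (15) with $u'=\lambda u$, where

$$1-\lambda=\frac{(\beta_1+\beta_2)\|u\|^2}{1+\beta_2\langle u,\Omega u\rangle}\le\frac{2(M+1)}{K^2}\le\varepsilon.$$

The resulting $\hat y$ satisfies $\langle u,\hat y-y_*\rangle=\lambda-1$ and

$$\hat\xi-\xi_*=-\alpha(\beta_1+\beta_2)\Big(1-\frac{\beta_2\omega\|u\|^2}{1+\beta_2\langle u,\Omega u\rangle}\Big)\in[-\alpha b,0].$$

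Thus $\alpha'(\hat\eta-\eta_*)\le1-\lambda$, and so $\hat\eta\le\eta_*+1$. It follows that $\Psi(\hat y)=\lambda$ and $\nabla\phi(\hat y)=\lambda u$, as required. Finally, $b'=\beta_1+\lambda(\beta_1+\beta_2)$. $\square$

**Lemma 5.4.** *Let $b$ be large, and let $\omega\in\{1,K^2\}$.*

*(i) If the last step is balanced, then for every $\alpha\in(0,1]$ there is a link of cost at most $4(t+1)/(\alpha b)+2\alpha$.*

*(ii) If the last step is unbalanced, there is a link of cost at most $3(t+2b)/(Rb)$.*

*Proof.* (i) Take

$$u=(\alpha,-1),\quad A=\frac{1+2t}\alpha+\alpha b,\quad y_*=(A-\alpha t,t),\quad \Psi=1+\langle u,\cdot-y_*\rangle,\quad \tau=t+1.$$

Before the last step, the trajectory follows the segment from $(A,0)$ to $y_*$, on which $\Psi\ge1$. Lemma 5.3 gives (L2) with $B=b'-1\ge b/2$. Property (L1) follows from $\Psi(0,0)\le1+2t-\alpha A\le0$. Property (L3) follows from $\bar\xi\le\xi_*$.

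(ii) Let $\mu=R/K\le1/2$, $\nu=(-\mu,-R)$, $A=t+2b$ and $y_*=(2b,0)$. Set

$$\Psi(y)=\xi+\chi(\langle\nu,y-y_*\rangle)+\text{const}.$$

Then $1/2\le\partial_\xi\Psi\le1$ and $-R\le\partial_\eta\Psi\le0$.

We claim that the trajectory reaches $y_*$ with the constant gradient $u=(1,0)$, and that $u'=u+\nu$ in the last step. The proposed last test point is

$$\hat y=(2b-\beta_1-\beta_2+\beta_2\omega\mu,\ \beta_2R).$$

Since $\beta_1>4RK\beta_2$, we have $\beta_2\omega\mu\le\beta_1/4$ and $\beta_2R^2\le\mu\beta_1/4$. Hence $b\le\hat\xi\le2b$ and $\langle\nu,\hat y-y_*\rangle\ge\mu\beta_1/2\ge1$, because $\beta_1\ge b/3$ is large.

Choose the constant so that $\Psi(\hat y)=1$. By monotonicity, $\Psi\ge1$ at all earlier test points. This proves the claim.

With $\tau=\beta_2R$, (L2) holds with $B=\beta_1R\ge Rb/3$ and $\bar\xi\ge b$. We have $\hat\xi-\bar\xi\ge(\beta_1-\beta_2)/2\ge2$, which gives (L3). Finally, $\Psi(0,0)\le1-b/2+\beta_2R^2\le0$ gives (L1). $\square$

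The link in (i) loses a constant factor. To avoid this loss, we turn the trajectory shortly before the last step, following the idea of [12].

Fix an integer $m$ with $\varphi:=\pi/(2m+2)\le\varepsilon/2$, and define

$$u_i=(\cos\varphi)^{2i}(\cos i\varphi,-\sin i\varphi)\quad(0\le i\le m),\qquad\nu_i=u_i-u_{i-1}.$$

All these vectors have norm at most $1$. Write $u_m=(\alpha_*,-\alpha_*')$. Then $0<\alpha_*\le\varepsilon$ and $\alpha_*'=(\cos\varphi)^{2m+1}\ge1-\varepsilon$. Moreover,

$$\langle\nu_i,u_l\rangle<0\quad(0\le l\le i),\qquad\nu_i\le0\ \text{ componentwise}.\tag{16}$$

The first assertion follows by comparing lengths and angles; for $l=i$ it reads $\cos^2\varphi<\cos\varphi$. With $l=0$ it shows that the first entry of $\nu_i$ is negative. For the second entry, use

$$\frac{\sin(i-1)\varphi}{\sin i\varphi}\le\frac{\cos2\varphi}{\cos\varphi}\le\cos^2\varphi.$$

Let $c_0\in(0,1]$ be the least value of $|\langle\nu_i,u_l\rangle|$ over $l\le i$, and put

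$$\delta=\min\{c_0/6,\ \alpha_*\varepsilon/4,\ \varepsilon^2/100\}.$$

The *remaining time* at an iterate of a run is the total length of the steps from that iterate to the start of the last step. These times decrease from $t$ to $0$.

**Lemma 5.5.** *Let $b$ be large, let the last step be balanced, and let $\omega=K^2$. Suppose that the run has remaining times $\varrho_1,\dots,\varrho_m$ with*

$$\varrho_1\le\delta b,\qquad\varrho_{i+1}\le\delta\varrho_i,\qquad\varrho_m\ge1/\delta.$$

*Then there is a link of cost at most $(t+\varepsilon b)/((1-3\varepsilon)b)$.*

*Proof.* First, we define a trajectory. Put $A=t+\varepsilon b$ and $\varrho_{m+1}=0$. In stage $0$, move from $(A,0)$ with gradient $u_0$ until the remaining time is $\varrho_1$. This ends at $Y_1=(\varepsilon b+\varrho_1,0)$.

In stage $i=1,\dots,m$, start from $Y_i$ and run (15) for the function

$$\langle u_{i-1},y\rangle+\chi(\ell_i(y)),\qquad\ell_i(y)=\langle\nu_i,y-Y_i\rangle,$$

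until the remaining time is $\varrho_{i+1}$. Call the end point $Y_{i+1}$. Put $y_*=Y_{m+1}$ and

$$\Psi(y)=\langle u_0,y\rangle+\sum_{i=1}^m\chi(\ell_i(y))+\text{const},\qquad\Psi(y_*)=1.$$

By (16), $\alpha_*\le\partial_\xi\Psi\le1$ and $-1\le\partial_\eta\Psi\le0$.

Second, we locate the test points. All gradients in stage $i\ge1$ lie in the segment $[u_{i-1},u_i]$. Hence $\ell_i(Y_{i+1})\ge c_0(\varrho_i-\varrho_{i+1})$. For a step of this stage, let $\check y=y-\beta_1u-\beta_2u'$. Since $\Omega=K^2I$,

$$\hat y=\check y-\varsigma\nu_i,\qquad\varsigma=(K^2-1)\beta_2\big[\chi'(\ell_i(\hat y))-\chi'(\ell_i(y))\big].$$

If $\ell_i(\hat y)<\ell_i(y)$, then $\varsigma\le0$, and so $\ell_i(\hat y)\ge\ell_i(\check y)\ge\ell_i(y)$, a contradiction. Therefore $\varsigma\ge0$ and

$$\varsigma\|\nu_i\|^2\le\ell_i(\check y)-\ell_i(y),$$

which gives $\|\hat y-\check y\|\le\|\check y-y\|$. We conclude that:

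- (a) $y_*$ and all test points of stages $i,\dots,m$ lie within $2\varrho_i$ of $Y_i$;
- (b) if $X$ is a test point of stage $i\ge1$, then $X-Y_{i+1}$ is a nonnegative combination of $u_{i-1}$, $u_i$ and $-\nu_i$.

In stage $0$, $X-Y_1$ is a nonnegative multiple of $u_0$.

Third, we check that this is the trajectory for $\chi\circ\Psi$. Let $X$ be a test point of stage $i$. For $l<i$, (a) gives

$$\ell_l(X)\ge c_0(\varrho_l-\varrho_{l+1})-2\varrho_{l+1}\ge c_0\varrho_l/2\ge3.$$

The same bound holds at $y_*$ for every $l$. For $l>i$, (b) and (16) give $\ell_l(X)\le0$. Thus $\nabla\Psi(X)$ is the gradient used in stage $i$. Likewise $\nabla\Psi(Y_{i+1})=u_i$, so convexity, (b) and (16) give

$$\Psi(X)\ge\Psi(Y_{i+1})+\langle u_i,X-Y_{i+1}\rangle\ge\Psi(Y_{i+1}).$$

Each $Y_i$ with $i\le m$ is itself a test point of stage $i$. Hence $\Psi(X)\ge\Psi(y_*)=1$, and $\nabla(\chi\circ\Psi)(X)=\nabla\Psi(X)$.

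Finally, $\ell_l\ge2$ on the set $\{y\le y_*+(0,1)\}$ for every $l$. So Lemma 5.3 applies to the last step with $u=u_m$. We have $\xi_*\ge\varepsilon b$ and $0\le\eta_*\le\varrho_1$. Together with (a), this gives (L2) with $\tau=2\varrho_1+1$ and

$$B\ge(1-\varepsilon)^2b-2\delta b-1\ge(1-3\varepsilon)b.$$

For $\eta\ge\tau$ we have $\Psi(\bar\xi,\eta)\le\Psi(\bar\xi,\eta_*)\le1-\alpha_*^2b'\le0$, which is (L3). Also

$$\Psi(0,0)\le\Psi(Y_1)-\alpha_*\varepsilon b\le1+2\delta b-\alpha_*\varepsilon b\le0,$$

which gives (L1). $\square$

### 5.3. The lower bound

**Theorem 5.6.** *For every $p>\log_2(1+\sqrt2)$ there is $c_p>0$ with the following property. For every $n\ge1$, every $\sigma>0$ and all positive parameters $(\beta_{1,k},\beta_{2,k})_{k\le n}$, there are a problem (6) with $1/\sigma$-Lipschitz $\nabla g$ and a point $z^0\ne z^*$ such that*

$$F(z^n)-F(z^*)\ge\frac{c_p\|z^0-z^*\|^2}{\sigma n^p}.$$

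*Proof.* Put $P(1)=\Lambda$ and $P(K^2)=1$. We claim that every run with $b$ large can be covered by one or two links whose costs have product at most

$$\frac{P(\omega)}{P(\omega')}\cdot\frac{t+\varepsilon b}{(1-3\varepsilon)b}.\tag{17}$$

If the last step is unbalanced, Lemma 5.4(ii) gives a cost of at most $(t+\varepsilon b)/(\Lambda b)$. If it is balanced and $\omega=1$, Lemma 5.4(i) with $\alpha=1$ gives a cost of at most $(4t+3b)/b\le\Lambda(t+\varepsilon b)/b$. In both cases (17) holds.

Now let the last step be balanced and $\omega=K^2$. Define $\epsilon_0=\delta$ and $\epsilon_{l+1}=\epsilon_l^4$, and consider the intervals

$$[\epsilon_{l+1}b,\ \epsilon_lb],\qquad0\le l\le2m-2.$$

If each of them contains a remaining time, choose one from each interval with even $l$. Lemma 5.5 then gives (17).

Otherwise, some interval $[\epsilon_{l+1}b,\epsilon_lb]$ contains no remaining time. By Lemma 5.4(i) with $\alpha=\sqrt{\epsilon_{l+1}}=\epsilon_l^2$, any run that ends with our last step, and whose other steps total less than $\epsilon_{l+1}b$, has a link of cost at most $10\epsilon_l^2$. There are two cases.

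- If $t<\epsilon_{l+1}b$, this link covers the whole run, and its cost is at most $\varepsilon$.
- Otherwise, one step jumps over the interval. Its length $h$ is at least $\epsilon_lb/2$, so it is large when $b$ is large enough. Split the run after this step. By Lemma 5.4, with $\alpha=1$ in case (i), the first part has a link of cost at most $4t/h$. The product of the two costs is at most $80\epsilon_lt/b\le t/b$.

This proves the claim.

Given checkpoints of large length, apply the claim to each run that ends at a checkpoint, starting with the weight $K^2$. The factors $P(\omega)/P(\omega')$ telescope to a number at most $1$. Since $1/(1-3\varepsilon)\le1+6\varepsilon$, Lemma 5.2 gives (14) with $\gamma=1$ and with $6\varepsilon$ in place of $\varepsilon$. So the class of all schedules has gain $1$, and Lemma 4.3 completes the proof. $\square$

## 6. A stronger lower bound for large $\theta$

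When $\theta>\sqrt2-1$, a single step can turn through a right angle and travel farther than an explicit gradient step of the same length. This lowers the best exponent.

**Theorem 6.1.** *Suppose $\sqrt2-1<\theta<1/2$ and $p>\bar p(\theta)$. Then the conclusion of Theorem 5.6, with a constant depending on $p$ and $\theta$, holds for all schedules with $\beta_{1,k}/\Delta t_k=\theta$ for every $k$.*

*Proof.* Let $r=1/\theta-2$, and fix $\gamma$ with

$$1\le\gamma<\frac1{\sqrt{r(2+r)}}=\frac\theta{\sqrt{1-2\theta}}.$$

As $\gamma$ approaches this bound, $p_\gamma$ tends to $\bar p(\theta)$. By Lemma 4.3, it suffices to show that these schedules have gain $\gamma$.

First, we define the problem. Put $R=\gamma(2+r)/(1+r)$. Choose $\mu>0$ so small that

$$\frac{2+r}{(1+r)^2}-r(R^2+\mu^2)>0,\tag{18}$$

which is possible because $\gamma^2r(2+r)<1$. Put $K=R/(r\mu)$.

Take checkpoints with $b_j\ge C$, where $C$ will be large, and let $a_j=(1-2/(\theta b_j))/(1+r)\in[0,1]$. Define

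$$P_j(\xi,\eta,\zeta,\zeta')=\max\{\xi-1,\ -a_j\xi-R\eta-\mu\zeta-1,\ K(\zeta'-\zeta)\},\qquad j\le N,$$

and $P_{N+1}=\max\{\xi-1,\ K\zeta'\}$. We call the last piece of each maximum its *idle* piece.

Let $\tilde P_j$ be the convolution of $P_j$ with a fixed smooth even probability kernel of small support. Then $\tilde P_j\ge P_j$ is convex, and its gradient is Lipschitz uniformly in $j$. If the support is small enough, $\tilde P_j$ has the value and gradient of a piece wherever that piece exceeds the others by at least $1$.

Set $E_1=1$ and

$$c_j=\frac{E_j}{t_j+2},\quad E_{j+1}=\gamma b_jc_j\quad(j\le N),\qquad c_{N+1}=\frac{E_{N+1}}{2t_{N+1}+3}.$$

On $\mathbb R^{N+1}\times\mathbb R^N$, define

$$g(y,s)=\sum_{j=1}^{N+1}c_j^2\,\tilde P_j\Big(\frac{y_j}{c_j},\frac{y_{j+1}}{c_j},\frac{s_j}{c_j},\frac{s_{j-1}+s_{j+1}}{c_j}\Big),$$

where coordinates out of range are $0$. Each coordinate occurs in at most three terms, so the Lipschitz constant of $\nabla g$ does not depend on the schedule. Also $g(y,0)\ge0=g(0,0)$.

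Second, we follow the trajectory from $y=(1,0,\dots,0)$. Suppose that after checkpoint $j-1$ the only nonzero coordinate is $y_j=E_j$. Until checkpoint $j$, term $j$ uses its first piece and all other terms are idle, with margins at least $1$. Thus $\xi=y_j/c_j$ falls from $t_j+2$ to $2$.

At checkpoint $j$, write $\beta=\theta b_j$ and $a=a_j$. We claim that at $v$ term $j$ uses its second piece and all other terms remain idle. The idle terms then contribute the same gradient at $z$ and at $v$, with zero $y$-component. So (7) gives, in the variables of term $j$,

$$v=\big(2-\beta(1-ra),\ r\beta R,\ r\beta\mu,\ 0\big).$$

We check the claim at this point.

- In term $j$, the second piece exceeds the first by $\beta[(1+a)(1-ra)-r(R^2+\mu^2)]-2(1+a)$. As $\beta\to\infty$, the bracket tends to the left side of (18). So this excess is at least $1$ for large $C$. The first piece is at least $1-\beta$, while the idle piece is $-R\beta\le-\beta$.
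- In term $j-1$, the idle piece equals $R\beta c_j/c_{j-1}$. The first piece is $-1$. The second is at most $R\beta c_j/c_{j-1}-1$, because $y_j\ge-\beta c_j$.
- In term $j+1$, the idle piece equals $R\beta c_j/c_{j+1}$. The first piece is $rR\beta c_j/c_{j+1}-1$, and the second, if present, is at most $-1$.
- All other terms are evaluated at the origin, where they are idle with margin $1$.

This proves the claim. By (7), the step ends at

$$\xi=2-\beta+(1+r)\beta a=0,\qquad\eta=(1+r)\beta R=\gamma b_j.$$

So the only nonzero coordinate is now $y_{j+1}=E_{j+1}$, and the induction continues.

Finally, after the last checkpoint, $y_{N+1}/c_{N+1}$ falls from $2t_{N+1}+3$ to $t_{N+1}+3$. Hence

$$F(z^n)-F(z^*)=c_{N+1}^2(t_{N+1}+2)\ge\frac1{4t_{N+1}+5}\prod_{j=1}^N\Big(\frac{\gamma b_j}{t_j+2}\Big)^2.$$

Taking also $C\ge2/\varepsilon$ gives (14). $\square$

**Remark 3.** For fixed $\theta\in(\sqrt2-1,1/2)$, Theorems 3.4 and 6.1 place the best exponent in $[\log_2(1/\theta),\bar p(\theta)]$. At $\theta=0.45$, for example, it lies between $1.15$ and $1.21$. Both ends of the interval tend to $p_*$ as $\theta\downarrow\sqrt2-1$, and both tend to $1$ as $\theta\uparrow1/2$.

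## 7. Conclusion

With predetermined parameters, the optimal worst-case exponent for the last iterate of the $\theta$-scheme on problem (1) is exactly $\log_2(1+\sqrt2)$. It is attained by varying only the time step at $\theta=\sqrt2-1$. Every larger fixed $\theta$ still improves on $O(1/n)$, but with a strictly smaller exponent.

We have not determined the exact exponent for a fixed $\theta\ne\sqrt2-1$, or whether Theorem 5.6 holds at $p=p_*$. The lower bounds do not cover adaptive parameters, averaged outputs, or the additional relaxation step in [9, Section 4].
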